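# BETWEEN DETERMINANT AND NORM: THE POWER OBJECTIVES OF POSITIVE UPDATES IN MUON'S GAUSSIAN EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a matrix layer trained by Muon settles into Gaussian equilibrium, the gradient it sends to the surrounding parameters is a sample covariance. We determine which power objectives of the curvature $C$ an optimizer can descend using this gradient. We work with the averaged force of a $k\times n$ layer under isotropic noise, with $k\ge2$, and allow every receiving rule that is bounded, scale invariant, and positive semidefinite. Such a rule can produce a force exactly parallel to $C^p$ at a finite width if and only if $|p|\le1$, the range from the log determinant to the Frobenius norm. Inside this range the least width lies between $k-1$ and $k+5$, except at $p=0$ and $p=-1$. Outside it, accuracy within a factor of two on condition numbers up to $K$ requires width $\Omega(K^{|p|-1})$. If the force must also keep half its largest allowed norm, the optimal width is $\Theta_p(kK^{|p|-1})$. Finally, a spectral objective with positive definite gradient can be followed with uniformly small relative error exactly when that gradient is uniformly continuous in Hilbert's projective metric.

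## 1 INTRODUCTION

When one layer of a network fluctuates around a minimum, it pushes the other parameters toward lower curvature. The optimizer on those parameters decides which directions are flattened first. It is natural to hope that, with enough freedom in this optimizer and a wide enough layer, any reasonable measure of sharpness can be made its implicit objective.

Anonymous (2026) gives a model in which this hope can be tested. On a noiseless Muon cycle, pairs of power updates produce a force parallel to $C^p$ for any $p>0$. In Gaussian equilibrium, the normalized square update would produce $C^{-2}$ at infinite width, but at large finite width $n$ an obstruction of order $1/n$ prevents it from following any scalar objective in the Frobenius geometry. That paper reduces the obstruction by averaging, and proposes choosing the receiving update to obtain a desired curvature geometry.

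We ask how far this proposal can go for normalized updates with positive semidefinite output. We study the averaged force and let the update be an arbitrary bounded function of the shape of the covariance.

The answer has a sharp boundary. For $|p|\le1$ we construct rules that follow $C^p$ without error as soon as the layer has five more columns than rows. For $|p|>1$ no such rule follows $C^p$ at any width, even on a small open set. This excludes the infinite width direction of the normalized square, and every Schatten norm between the Frobenius norm and the largest eigenvalue. We then give matching bounds on the width needed to approximate the excluded powers at a fixed speed, and characterize the objectives that can be approximated uniformly.

## 2 Preliminaries

### 2.1 Gaussian Equilibrium

In the model of Anonymous (2026), a displacement $E\in\mathbb R^{k\times n}$ has loss $\frac12\operatorname{tr}(E^\top CE)$, and the curvature $C\succ0$ receives the gradient $EE^\top/2$. Under isotropic noise and small Muon steps, the columns of $E$ equilibrate to independent Gaussians with covariance proportional to $R=C^{-1}$.

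Fix $k\ge2$, let $Y\in\mathbb R^{k\times n}$ have independent $N(0,R)$ columns, and put $H=YY^\top$. A normalized receiving rule $\Psi$ gives the averaged dynamics

$$\dot C=-F(C),\qquad F(C)=\mathbb E\,\Psi(H). \tag{1}$$

We take (1) as our starting point. We write $\|\cdot\|$ for the operator norm and $\operatorname{cond}$ for the condition number.

### 2.2 Positive Rules

A *positive rule* of width $n$ is a Borel map into the symmetric matrices, not almost surely zero, with

$$0\preceq\Psi(H)\preceq I,\qquad \Psi(cH)=\Psi(H),\qquad \Psi(OHO^\top)=O\Psi(H)O^\top \tag{2}$$

for $c>0$ and orthogonal $O$. Positivity says that a step on $C$ raises the loss at no displacement. The rule sees the gradient $H$ and does not read $C$ itself.

After rescaling, this class contains every normalized spectral update with a bounded positive scalar function. It also allows each output eigenvalue to depend on the whole input spectrum. Pooling $m$ independent gradients gives a rule of width $mn$. Equivariance is no restriction for spectral objectives, since a rule can be averaged over rotations.

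The power objectives are

$$V_p(C)=\frac{1}{p+1}\log\operatorname{tr}C^{p+1}\quad(p\ne-1),\qquad V_{-1}(C)=\log\det C, \tag{3}$$

and $\nabla V_p$ is a positive multiple of $C^p$. A rule *follows* $V_p$ on a set if $F(C)=b(C)C^p$ there for some speed $b>0$.

To compare two forces while ignoring speed, we use Hilbert's projective distance

$$d(A,B)=\log\operatorname{cond}(A^{-1/2}BA^{-1/2}). \tag{4}$$

Thus $d(A,B)\le\delta$ means that $cA\preceq B\preceq e^\delta cA$ for some $c>0$.

## 3 Force Leakage

A finite sample locates the eigenvectors of $C$ only approximately. An update aimed at one eigenspace therefore spills into the others, and a positive rule cannot cancel this spill on average.

Let $C_K$ be diagonal, with $\lceil k/2\rceil$ eigenvalues equal to $1$ and the rest equal to $K>1$. Theorem A.2 shows that every positive rule satisfies

$$\operatorname{cond}F(C_K)\le\max\left\{2,\ \frac{18\,nK}{\max\{1,\ k\|F(C_K)\|\}}\right\}. \tag{5}$$

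The target $C_K^p$ has condition number $K^{|p|}$, which outgrows (5) when $|p|>1$. Since $F$ is analytic, following $V_p$ on an open set would mean following it everywhere. The failure at large $K$ therefore also excludes exact agreement near the identity.

The bound needs no assumption on speed, so a rule cannot avoid it by acting only on rare, informative samples. Proposition A.3 gives a version that depends on speed and allows arbitrary memory over a finite window of the fast diffusion.

## 4 Exact Objectives

### 4.1 Finite Width

For $0<|p|<1$, the matrix $C^p$ is a positive mixture of the resolvents $(I+tR)^{-1}$ or of their complements. Both have positive semidefinite unbiased estimators. We integrate these estimators and then normalize them in a way that multiplies their mean by a scalar.

For every $n\ge k+5$, this gives positive rules with

$$F(C)=\frac14\left(\frac{C}{\operatorname{tr}C}\right)^{p}\quad(0<p\le1),\qquad 
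F(C)=b(C)C^p\succeq\frac1{30}\left(\frac{R}{\operatorname{tr}R}\right)^{|p|}\quad(-1\le p<0). \tag{6}$$

The constants are independent of the dimension and the exponent. Narrow layers fail because a rule must treat all directions in the kernel of $H$ alike. Theorem B.5 collects these results.

| Exponent | Least width of a positive rule that follows $V_p$ |
|---|---|
| $p=0$ | $1$ |
| $p=-1$ | at most $4$ |
| $-1<p\le1$, $p\neq0$ | between $k-1$ and $k+5$ |
| $p<-1$ or $p>1$ | no finite width |

### 4.2 Cycle Preferences

On the cycles of Anonymous (2026), a fast power $\alpha\in(0,1)$ and a slow power $\kappa>0$ give $p=2\alpha\kappa/(1-\alpha)$. A positive rule can therefore reproduce this preference in Gaussian equilibrium exactly when $2\alpha\kappa\le1-\alpha$. For a linear slow update on the cycle, the condition is $\alpha\le1/3$. The cube root, which that paper singles out through decay, is also the endpoint here.

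## 5 Approximate Objectives

For $|p|>1$ and $K\ge4$, suppose we ask only for $d(F(C),C^p)\le\log2$ whenever $\operatorname{cond}C\le K$. By (5), this requires $n\ge K^{|p|-1}/36$. If we also require $\|F(C)\|\ge1/2$ on that set, the least width $n$ satisfies

$$\tfrac1{72}\,kK^{|p|-1}\le n\le c_p\,kK^{|p|-1}. \tag{7}$$

The elementary rule $H^{-p}/\|H^{-p}\|$ attains the upper bound (Theorem C.2). At this accuracy and speed, no positive correction of that rule saves more than a constant factor in width.

For a general spectral objective $V$ with $\nabla V\succ0$, we can ask whether $\sup_Cd(F(C),\nabla V(C))$ can be made arbitrarily small by increasing the width. This holds exactly when $\nabla V$ is uniformly continuous for $d$ (Theorem C.3).

## 6 Discussion

Our results separate two effects of finite width on the square update. The loss of a scalar objective can be repaired: five spare columns give a bounded, normalized square rule that follows a width dependent objective exactly. The departure from $C^{-2}$ cannot be repaired by any positive rule. Positivity is essential here, since a signed rule follows $C^{-2}$ at width seven. Both examples appear in Appendix B.6.

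All statements concern the averaged force. Anonymous (2026) derives it from the discrete iteration for four rows and two receiving maps, and we do not extend that limit theorem. Our exact rules are defined by integrals, and we make no claim about their computational cost. We leave open the exact width between $k-1$ and $k+5$, and the optimal dependence on $k$ in (7) without the speed requirement.

## 7 Related Work

The closest work is Anonymous (2026), which supplies the model, the power objectives, and the design question for Muon (Jordan et al., 2024). It obtains Gaussian potentials for scalar multiples of $H$ and for the square averaged before normalization, and an obstruction for one rule at sufficiently large width. Our lower bounds apply to all positive rules at all widths. The response of Muon to gradient noise is also studied by Chen et al. (2026) and Xie (2026).

Rotating a covariance matrix gives information bounds for its eigenvectors, and the Fisher information behind Appendix A appears in Wahl (2020). We combine this idea with positivity, and apply the rotation identity a second time to remove the dependence on speed. Obstructions to nonnegative unbiased estimation of scalars are studied by Jacob & Thiery (2015), and positivity of inverse Laplace transforms on matrix cones by Scott & Sokal (2014).

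Estimating an inverse through its adjugate and determinant is the idea of determinantal averaging (Dereziński & Mahoney, 2019). Asymptotic bias corrections for resolvents appear in Zhang & Pilanci (2023) and Romanov et al. (2024). Our auxiliary resolvent estimator combines the adjugate idea with classical Wishart identities (Muirhead, 1982) and Rao–Blackwell conditioning, and we claim no novelty for that step. The integral formulas for fractional powers, and the special role of $|p|\le1$, come from Löwner's theory (Bhatia, 1997).

## 8 Conclusion

In Gaussian equilibrium, positive rules can follow exactly the power objectives between the log determinant and the Frobenius norm, and a nearly square layer suffices for all of them. Sharper powers can only be approximated, at a width that grows polynomially with the condition number.

## REFERENCES

Anonymous. After the fact: Coupled updates shape the implicit bias of Muon. Submission to ICLR 2027, 2026.

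R. Bhatia. *Matrix Analysis*. Springer, 1997.

X. Chen, B. Li, L. Wang, and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546, 2019.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2), 2011.

P. E. Jacob and A. H. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 43(2), 2015.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

E. Romanov, F. Zhang, and M. Pilanci. Newton meets Marchenko–Pastur. arXiv:2410.01374, 2024.

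A. D. Scott and A. D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Mathematica*, 213(2), 2014.

M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869, 2020.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

F. Zhang and M. Pilanci. Optimal shrinkage for distributed second-order optimization. In *International Conference on Machine Learning*, 2023.

# APPENDIX

## A Rotation Bounds

### A.1 Rotation Identity

The matrix $W=C^{1/2}HC^{1/2}$ has the standard Wishart law with $n$ degrees of freedom. The force of a positive rule is equivariant and homogeneous of degree zero. It is real analytic, being $(\det C)^{n/2}$ times a Laplace transform.

It is also positive definite. If $v^\top F(C)v=0$ for some $v\ne0$, then $v^\top\Psi(YY^\top)v=0$ for almost every $Y$. Equivariance gives the same conclusion for every $v$, so $\Psi$ would vanish almost surely.

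**Lemma A.1 (Rotation identity).** *Let $\Phi$ be an equivariant Borel map into the symmetric matrices, with polynomial growth. At $C=\operatorname{diag}(\lambda)$, the mean $M(C)=\mathbb E\Phi(H)$ is diagonal. If $\lambda_i\ne\lambda_j$, then*

$$\mathbb E[\Phi_{ij}H_{ij}]=\frac{M_{ii}-M_{jj}}{\lambda_j-\lambda_i}. \tag{8}$$

*Proof.* Coordinate sign changes show that $M(C)$ is diagonal. Put $\Delta=e_ie_j^\top+e_je_i^\top$. Since $\operatorname{tr}(R\Delta)=0$, the logarithmic derivative of the Gaussian density in direction $\Delta$ is $-H_{ij}$. Hence $\mathrm DM(C)[\Delta]=-\mathbb E[\Phi H_{ij}]$. Differentiating $M(OCO^\top)=OM(C)O^\top$ along rotations of the $(i,j)$ plane gives

$$(\lambda_j-\lambda_i)\,\mathrm DM(C)[\Delta]=(M_{jj}-M_{ii})\Delta.$$

Comparing the $(i,j)$ entries proves (8). □

### A.2 Leakage Bound

**Theorem A.2 (Force leakage).** *Every positive rule satisfies (5), for all $k\ge2$, $n\ge1$, and $K>1$.*

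*Proof.* Let $\mathcal I$ and $\mathcal J$ index the eigenvalues $1$ and $K$, with sizes $k_1\ge k_2$. Sums over $i,j$ run over $\mathcal I\times\mathcal J$. By equivariance, $F(C_K)$ is scalar on each block. Call its two values $f_+\ge f_->0$. Lemma A.1 and $W_{ij}=\sqrt K H_{ij}$ give

$$\Big|\mathbb E\sum_{i,j}\Psi_{ij}W_{ij}\Big|=k_1k_2\frac{\sqrt K}{K-1}(f_+-f_-). \tag{9}$$

Put $\psi=\|\Psi(H)\|$, and let $\mathcal L$ be the block carrying $f_-$. Positivity gives $\Psi^2\preceq\psi\Psi$, so

$$\sum_{i,j}\Psi_{ij}^2\le\sum_{l\in\mathcal L}(\Psi^2)_{ll}\le\psi\sum_{l\in\mathcal L}\Psi_{ll}. \tag{10}$$

Applying Cauchy–Schwarz to the sum and then to the expectation yields

$$\Big|\mathbb E\sum_{i,j}\Psi_{ij}W_{ij}\Big|^2\le k_1f_-\sum_{i,j}\mathbb E[\psi W_{ij}^2]. \tag{11}$$

Now apply Lemma A.1 to $\Phi(H)=\psi H$. This gives

$$\mathbb E[\psi W_{ij}^2]=\frac{\mathbb E[\psi(KW_{ii}-W_{jj})]}{K-1}\le\frac K{K-1}\mathbb E[\psi W_{ii}].$$

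By scale invariance, $\psi$ depends only on the direction of the standard Gaussian matrix $C^{1/2}Y$. It is therefore independent of $\operatorname{tr}W$, whose mean is $kn$. Consequently

$$\sum_{i,j}\mathbb E[\psi W_{ij}^2]\le\frac K{K-1}\,k_2\,kn\,\mathbb E\psi.$$

Together with (9) and (11), this proves

$$k_1k_2(f_+-f_-)^2\le(K-1)\,kn\,f_-\,\mathbb E\psi.$$

We have $k_1k_2\ge2k^2/9$. If $f_+\ge2f_-$, then $(f_+-f_-)^2\ge f_+^2/4$, and so $f_+/f_-\le18nK\,\mathbb E\psi/(kf_+)$. Finally, $\mathbb E\psi\le1$ and $\mathbb E\psi\le\operatorname{tr}F\le kf_+$. □

### A.3 Finite Windows

At frozen curvature, the fast diffusion of Anonymous (2026) is $dX=-a_\beta CX\,du+\sqrt{b_\beta}\,dB$, with $a_\beta,b_\beta>0$. Its stationary columns have covariance $TR$, where $T=b_\beta/(2a_\beta)$.

**Proposition A.3 (Memory).** *Let $0\preceq\Psi\preceq I$ be an equivariant measurable function of the stationary path $(X_u)_{0\le u\le w}$, with nonzero mean $F$. At every positive multiple $C$ of $C_K$,*

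$$\operatorname{cond}F(C)\le\max\left\{2,\ \frac{12\,n_wK}{k\|F(C)\|}\right\},\qquad n_w=n(1+a_\beta w\|C\|).$$

*Proof.* By Girsanov's formula, the score of the path in direction $\Delta$ is

$$s_{ij}=-\frac{(X_0X_0^\top)_{ij}}T-\frac{a_\beta}{\sqrt{b_\beta}}\int_0^w\langle\Delta X_u,dB_u\rangle.$$

The log likelihood ratio is quadratic in the Gaussian variables, with coefficients vanishing at the base point. Its exponential moments justify differentiation of $F$. The two terms of the score are orthogonal, and the Itô isometry gives

$$\mathbb Es_{ij}^2=\frac n{\lambda_i\lambda_j}\Big(1+\frac{a_\beta w}2(\lambda_i+\lambda_j)\Big)\le\frac{n_w}{\lambda_i\lambda_j}.$$

The proof of (8) applies with $-s_{ij}$ in place of $H_{ij}$. Cauchy–Schwarz then gives $(f_+-f_-)^2\le Kn_w\mathbb E\Psi_{ij}^2$ for each pair in $\mathcal I\times\mathcal J$. Summing and using (10) with $\psi\le1$ gives $k_2(f_+-f_-)^2\le Kn_wf_-$. In particular $f_->0$. If $f_+\ge2f_-$, the claim follows from $k_2\ge k/3$. □

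## B Exact Rules

For a statistic $g$, define $\mathbb E[g(Y)\mid H]$ as the average of $g(YO)$ over Haar distributed $O\in O(n)$. This is a function of $H$ alone, and it has the same mean as $g(Y)$ for every $C$.

For $n\ge k$, the density of $H$ on the positive definite cone is

$$(\det C)^{n/2}w_n(H)e^{-\operatorname{tr}(CH)/2},\qquad w_n(H)=\frac{(\det H)^{(n-k-1)/2}}{2^{nk/2}\Gamma_k(n/2)}, \tag{12}$$

where $\Gamma_k$ is the multivariate gamma function. For $n\ge k+2$ we also have $\mathbb EH^{-1}=C/(n-k-1)$ (Muirhead, 1982, Chapter 3).

### B.1 Positive Resolvents

**Lemma B.1 (Resolvent estimators).** *For $n\ge k+2$ and $t>0$, there is an equivariant map $U_t(H)$, continuous in $(t,H)$, with*

$$0\preceq U_t\preceq I,\qquad U_t(cH)=U_{ct}(H),\qquad \mathbb EU_t(H)=(I+tR)^{-1}.$$

*It satisfies $\|I-U_t(H)\|\le3t\operatorname{tr}H/(n-2)$. If $n\ge k+3$ and $H\succ0$, it also satisfies $\|U_t(H)\|\le3(n-k-1)\operatorname{tr}(H^{-1})/t$.*

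*Proof.* Let $\sigma_j(X)$ be the $j$th elementary symmetric function of the eigenvalues of $X$. Define matrix polynomials by

$$\operatorname{adj}(I+tX)=\sum_{j=0}^{k-1}t^jA_j(X),\qquad tX\operatorname{adj}(I+tX)=\sum_{j=1}^kt^jB_j(X).$$

For $X\succeq0$, diagonalization shows that $A_j,B_j\succeq0$, with traces $(k-j)\sigma_j$ and $j\sigma_j$. The entries of $A_j$ are linear combinations of $j\times j$ minors of $X$. So are those of $B_j=\sigma_jI-A_j$, where $A_k=0$.

Split $Y=(Y',Z)$, where $Z$ has two columns. Put $m=n-2$, $H'=Y'Y'^\top$, and $(m)_j=m!/(m-j)!$. Expand a $j\times j$ minor of $H'$ multilinearly in its rows. Terms that use a column of $Y'$ twice vanish. Each of the other $(m)_j$ terms has independent rows, so its mean is the corresponding minor of $R$. Hence

$$\mathbb EA_j(H')=(m)_jA_j(R),\qquad\mathbb EB_j(H')=(m)_jB_j(R).$$

Independently, $\mathbb Ee^{-t\|Z\|_F^2/2}=\det(I+tR)^{-1}$. Define

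$$U_t=\mathbb E\Big[e^{-t\|Z\|_F^2/2}\sum_{j=0}^{k-1}\frac{t^jA_j(H')}{(m)_j}\,\Big|\,H\Big],\qquad 
\bar U_t=\mathbb E\Big[e^{-t\|Z\|_F^2/2}\sum_{j=1}^{k}\frac{t^jB_j(H')}{(m)_j}\,\Big|\,H\Big].$$

These maps are continuous, equivariant, and positive semidefinite, and they have the stated scaling. Their means are $(I+tR)^{-1}$ and $tR(I+tR)^{-1}$, which sum to $I$ for every $C$. By (12) and uniqueness of Laplace transforms, $U_t+\bar U_t=I$. Both therefore have norm at most one.

For the first bound, use $\sigma_j(H')\le\sigma_j(H)\le(\operatorname{tr}H)^j/j!$ and $j!\,(m)_j=\prod_{i=1}^ji(m-i+1)\ge m^j$. With $y=t\operatorname{tr}H/m$, these give $\operatorname{tr}\bar U_t\le\sum_{j\ge1}jy^j$. The sum is at most $3y$ when $y\le1/3$. For larger $y$ we have $\|\bar U_t\|\le1\le3y$.

For the second bound, $m\ge k+1$ makes $w_m$ nondecreasing on the cone. The conditional density of $Z$ given $H$ is supported on $ZZ^\top\prec H$ and satisfies

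$$(2\pi)^{-k}\frac{w_m(H-ZZ^\top)}{w_n(H)}\le(2\pi)^{-k}\frac{w_m(H)}{w_n(H)}=\frac{(m)_k}{(2\pi)^k\det H}.$$

Thus $\mathbb E[e^{-t\|Z\|_F^2/2}\mid H]\le(m)_k/(t^k\det H)$. Substituting $l=k-j$ and using $\sigma_{k-l}(H)=\sigma_l(H^{-1})\det H$, we obtain

$$\operatorname{tr}U_t\le\sum_{l=1}^kl\,t^{-l}\sigma_l(H^{-1})\prod_{i=1}^l(m-k+i)\le\sum_{l\ge1}lx^l,$$

where $x=(n-k-1)\operatorname{tr}(H^{-1})/t$. The last step uses $m-k+i\le i(n-k-1)$. The same two cases give $\|U_t\|\le3x$. □

### B.2 Fractional Powers

**Lemma B.2 (Power estimators).** *Let $0<q\le1$. There are equivariant positive semidefinite statistics $S_{-q}$, for $n\ge k+2$, and $S_q$, for $n\ge k+3$, with $\mathbb ES_{\pm q}(H)=C^{\pm q}$. They are homogeneous of degrees $q$ and $-q$ respectively, and*

$$\|S_{-q}(H)\|\le4\Big(\frac{\operatorname{tr}H}{n-2}\Big)^q,\qquad\|S_q(H)\|\le4\big((n-k-1)\operatorname{tr}H^{-1}\big)^q. \tag{13}$$

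*Proof.* Take $S_{-1}=H/n$ and $S_1=(n-k-1)H^{-1}$. For $q<1$, put

$$S_{-q}=\frac{\sin\pi q}\pi\int_0^\infty t^{-q-1}(I-U_t)\,dt,\qquad S_q=\frac{\sin\pi q}\pi\int_0^\infty t^{q-1}U_t\,dt.$$

The means follow from Tonelli's theorem and $\int_0^\infty s^{r-1}(1+s)^{-1}ds=\pi/\sin\pi r$, at $r=1-q$ and $r=q$. Homogeneity follows from the scaling of $U_t$. For $a>0$,

$$\int_0^\infty t^{-q-1}\min(1,at)\,dt=\int_0^\infty t^{q-1}\min(1,a/t)\,dt=\frac{a^q}{q(1-q)}.$$

Lemma B.1 now gives (13), because $\sin\pi q\le4q(1-q)$ and $3^q\cdot4/\pi<4$. □

### B.3 Exact Normalization

**Proposition B.3 (Exact rules).** *For $0<|p|\le1$ and $n\ge k+5$, some positive rule satisfies (6) for all $C\succ0$. Width four suffices to follow $V_{-1}$.*

*Proof.* First let $p=q>0$. For $H\succ0$ and $0\le\tau<\tau_H=\lambda_{\min}(H)/2$, put

$$u(\tau)=-\frac{n-k-1}2\log\det(I-2\tau H^{-1}),$$

and define

$$\Psi(H)=\frac1{4\Gamma(q)}\int_0^{\tau_H}\tau^{q-1}e^{-u(\tau)}S_q(H-2\tau I)\,d\tau. \tag{14}$$

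Set $\Psi=0$ on singular matrices. This map is positive semidefinite, equivariant, and scale invariant.

The function $u$ increases from $0$ to $\infty$, with $u'=(n-k-1)\operatorname{tr}(H-2\tau I)^{-1}$. It is convex, so $\tau u'\ge u$. Since $q\le1$, (13) gives

$$\|\Psi(H)\|\le\frac1{\Gamma(q)}\int_0^{\tau_H}(\tau u')^{q-1}e^{-u}u'\,d\tau\le\frac1{\Gamma(q)}\int_0^\infty u^{q-1}e^{-u}\,du=1.$$

We have $e^{-u(\tau)}=w_n(H-2\tau I)/w_n(H)$. Translating $H$ by $2\tau I$ in (12) therefore gives

$$F(C)=\frac{C^q}{4\Gamma(q)}\int_0^\infty\tau^{q-1}e^{-\tau\operatorname{tr}C}\,d\tau=\frac14\Big(\frac C{\operatorname{tr}C}\Big)^q.$$

Next let $p=-q<0$. Split $Y=(Y',Z)$, where $Z$ now has three columns. Use $S_{-q}$ at width $n-3\ge k+2$ to define

$$\Psi(H)=\frac1{10}\,\mathbb E\big[\|Z\|_F^{-2q}S_{-q}(Y'Y'^\top)\mid H\big]. \tag{15}$$

This map is again positive semidefinite, equivariant, and scale invariant. If $H$ has eigenvalues $h_i$, then conditionally $\|Z\|_F^2=\sum_ih_i\beta_i$. Each $\beta_i$ is the sum of three squared coordinates of a uniform unit vector in $\mathbb R^n$, so $\mathbb E\beta_i^{-1}=n-2$. Convexity gives

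$$\mathbb E[\|Z\|_F^{-2}\mid H]\le\frac1{\operatorname{tr}H}\sum_i\frac{h_i}{\operatorname{tr}H}\,\mathbb E\beta_i^{-1}=\frac{n-2}{\operatorname{tr}H}. \tag{16}$$

By (13), Jensen's inequality, and $n\ge7$, we obtain $\|\Psi\|\le\frac4{10}\big(\frac{n-2}{n-5}\big)^q\le1$. Independence of $Y'$ and $Z$ gives $F(C)=b(C)R^q$, where

$$b(C)=\tfrac1{10}\mathbb E\|Z\|_F^{-2q}\ge\tfrac1{10}(3\operatorname{tr}R)^{-q}.$$

This proves (6).

At width four, let $Y'$ be a single column. By (16), the map $\frac12\mathbb E[\|Z\|_F^{-2}Y'Y'^\top\mid H]$ is a positive rule, and its mean is a positive multiple of $R$. □

### B.4 Narrow Layers

**Proposition B.4 (Necessary width).** *Let $p>-1$ and $p\ne0$. No positive rule of width $n\le k-2$ follows $V_p$ on the whole cone.*

*Proof.* Let $\Pi$ project onto the range of $H$, which has dimension $n$ almost surely. Equivariance under the orthogonal group of $\ker H$ gives

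$$\Psi=\psi_0(I-\Pi)+\Pi\Psi\Pi,\qquad0\le\psi_0\le1.$$

Hence $|\Psi_{kk}-\psi_0|\le\Pi_{kk}$ and $\operatorname{tr}\Psi\ge2\psi_0$. Both $\psi_0$ and $\operatorname{tr}\Psi$ depend only on the spectrum of $H$, so they are bounded functions of $Y^\top Y$.

Take $R=\operatorname{diag}(1,\dots,1,\epsilon)$ and let $\epsilon\to0$. Then $Y^\top Y=Q+\epsilon gg^\top$, where $Q$ is a standard $n\times n$ Wishart matrix with $k-1$ degrees of freedom and $g$ is an independent standard Gaussian vector. The density of $Q$ is positive throughout the cone. Thus $Y^\top Y$ has a density, which converges to that of $Q$ in $L^1$ by continuity of translations. It follows that $\mathbb E\operatorname{tr}\Psi$ has a positive limit. It also follows that $\mathbb E\psi_0\to0$ only if $\psi_0=0$ almost everywhere.

We have $\Pi_{kk}=\epsilon g^\top(Y^\top Y)^{-1}g\le\min(1,\epsilon g^\top Q^{-1}g)$. The variable $g^\top Q^{-1}g$ has the law of a ratio $\chi_n^2/\chi_{k-n}^2$ of independent variables (Muirhead, 1982, Theorem 3.2.12). Since $k-n\ge2$, the denominator has bounded density. Therefore

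$$|F_{kk}-\mathbb E\psi_0|\le\mathbb E\Pi_{kk}=O(\epsilon\log(1/\epsilon)). \tag{17}$$

In particular, $(k-1)F_{11}=\operatorname{tr}F-F_{kk}\ge\frac12\mathbb E\operatorname{tr}\Psi-o(1)$ stays bounded away from zero.

Following $V_p$ requires $F_{kk}=\epsilon^{-p}F_{11}$. For $p>0$, this contradicts $F_{kk}\le1$. For $-1<p<0$, it forces $\mathbb E\psi_0\to0$, so $\psi_0=0$ almost everywhere. Then (17) gives $\epsilon^{|p|}=O(\epsilon\log(1/\epsilon))$, which is false. □

### B.5 Power Classification

**Theorem B.5 (Exact power objectives).** *Let $k\ge2$. A positive rule of some finite width follows $V_p$ on a nonempty open set if and only if $|p|\le1$. For these exponents, every width $n\ge k+5$ admits a rule that follows $V_p$ on the whole cone. For $p\in(-1,1]\setminus\{0\}$, following $V_p$ on a nonempty open set requires $n\ge k-1$.*

*Proof.* The map $F(C)\operatorname{tr}C^p-C^p\operatorname{tr}F(C)$ is analytic on a connected cone. If it vanishes on an open set, it vanishes everywhere. Since $F\succ0$, the rule then follows $V_p$ everywhere. This gives $\operatorname{cond}F(C_K)=K^{|p|}$ for all $K>1$, and Theorem A.2 forces $|p|\le1$. The remaining claims follow from Propositions B.3 and B.4, with $\Psi=I$ for $p=0$. □

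### B.6 Square Updates

Split $Y=(Y',Z)$, where $Z$ has five columns and $Y'$ has $m=n-5\ge1$. Now $\mathbb E\beta_i^{-2}<\infty$, and the argument for (16) gives $\mathbb E[\|Z\|_F^{-4}\mid H]\le c_n(\operatorname{tr}H)^{-2}$. For each numerator $N$ below, $\mathbb E[\|Z\|_F^{-4}N(Y')\mid H]$ is therefore bounded and scale invariant. Its mean is a positive multiple of $\mathbb EN$.

The numerator $N=(Y'Y'^\top)^2$ gives a positive rule after rescaling. Its force is parallel to $(m+1)R^2+(\operatorname{tr}R)R$. It thus follows $\log\det C-(m+1)\log\operatorname{tr}R$, the potential that Anonymous (2026) obtains by averaging before normalizing.

For $m=2$ and $Y'=(y_1,y_2)$, take $N=y_1y_1^\top y_2y_2^\top+y_2y_2^\top y_1y_1^\top$. Its mean is $2R^2$, so a bounded signed rule follows $V_{-2}$ at width seven.

## C Approximate Rules

### C.1 Wishart Moments

Put $\xi=\max(\|W/n\|,\|(W/n)^{-1}\|)\ge1$. Constants below depend only on their subscripts and may change between occurrences.

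**Lemma C.1 (Relative fluctuations).** *For $s\ge1$ and $n\ge c_sk$, we have $\mathbb E(\xi-1)^s\le c_s(k/n)^{s/2}$.*

*Proof.* Let $\delta$ be the largest distance from $1$ of a singular value of $C^{1/2}Y/\sqrt n$. Davidson & Szarek (2001, Theorem II.13) give

$$\Pr[\delta>(\sqrt k+t)/\sqrt n]\le2e^{-t^2/2}\qquad(t>0).$$

For $n\ge k+4$ and $t\ge1$, Halko et al. (2011, Proposition 10.4) give

$$\Pr\big[\|W^{-1}\|^{1/2}\ge te\sqrt n/(n-k+1)\big]\le t^{-(n-k+1)}.$$

Hence $\mathbb E\delta^s\le c_s(k/n)^{s/2}$, and $\mathbb E\xi^{2s}\le c_s$ when $n\ge c_sk$. On the event $\delta\le1/2$ we have $\xi-1\le6\delta$. Its complement has probability at most $2e^{-n/32}$ for $n\ge16k$, and contributes at most $c_se^{-n/64}$ by Cauchy–Schwarz. □

### C.2 Optimal Width

**Theorem C.2 (Sharper powers).** *Let $q=|p|>1$ and $K\ge4$. A positive rule with $d(F(C_K),C_K^p)\le\log2$ has width*

$$n\ge\tfrac1{36}\max\{1,k\|F(C_K)\|\}\,K^{q-1}.$$

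*Conversely, if $n\ge c_pkK^{q-1}$, the rule $\Psi(H)=H^{-p}/\|H^{-p}\|$ satisfies $d(F(C),C^p)\le\log2$ and $\|F(C)\|\ge3/4$ whenever $\operatorname{cond}C\le K$.*

*Proof.* The accuracy assumption gives $\operatorname{cond}F(C_K)\ge K^q/2>2$. The lower bound then follows from (5).

For the converse, let $M=C$ and $X=(W/n)^{-1}$ if $p>0$. Let $M=R$ and $X=W/n$ if $p<0$. By rotation and scaling, assume $M=\operatorname{diag}(\mu_i)$ with $\max_i\mu_i=1$ and $\mu_i\ge1/K$. Put $\widehat M=M^{1/2}XM^{1/2}$. Then $\Psi=\widehat M^q/\|\widehat M\|^q$ and $\xi^{-1}\le\|\widehat M\|\le\xi$.

Let $\nu$ be the spectral measure of $\widehat M/\mu_i$ at the vector $e_i$. It is supported in $(0,K\xi]$, and

$$\int u\,d\nu=X_{ii}\in[\xi^{-1},\xi],\qquad\int\frac{(u-1)^2}u\,d\nu=(X+X^{-1}-2I)_{ii}\le\frac{(\xi-1)^2}\xi.$$

For all $u>0$,

$$u^q-1-q(u-1)\le c_q\max(1,u)^{q-1}\frac{(u-1)^2}u.$$

Indeed, the ratio of the two sides is continuous away from $1$ and has finite limits at $0$, $1$, and $\infty$. We integrate this inequality and use $1+q(\xi-1)\le\xi^q$. With Jensen's inequality for the lower bound, we obtain

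$$\xi^{-2q}\le\frac{\Psi_{ii}}{\mu_i^q}\le\xi^{2q}+c_qK^{q-1}\xi^{2q-2}(\xi-1)^2.$$

Lemma C.1 and Cauchy–Schwarz now give, for $n\ge c_qk$,

$$1-c_q\sqrt{k/n}\le\frac{F_{ii}}{\mu_i^q}\le1+c_q\sqrt{k/n}+c_qK^{q-1}k/n.$$

For $n\ge c_pkK^{q-1}$, all these ratios lie in $[3/4,3/2]$. Since $F$ is diagonal and $C^p=M^q$, both claims follow. □

### C.3 General Objectives

**Theorem C.3 (Uniform approximation).** *Fix $k\ge2$, and let $G$ be an equivariant map of the positive definite cone into itself. The infimum of $\sup_Cd(F(C),G(C))$ over all widths and positive rules is zero if and only if $G$ is uniformly continuous for $d$.*

*Proof.* Integrating over the radius of $Y$ shows that $F(C)$ is a positive multiple of

$$J(C)=\int_{\|\Theta\|_F=1}\Psi(\Theta\Theta^\top)\,\big[\operatorname{tr}(\Theta^\top C\Theta)\big]^{-kn/2}\,d\Theta.$$

If $C\preceq C'\preceq e^\delta C$, positivity gives $e^{-kn\delta/2}J(C)\preceq J(C')\preceq J(C)$. By scale invariance,

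$$d(F(C),F(C'))\le\frac{kn}2\,d(C,C')$$

for all $C,C'$. A uniform limit of such maps is uniformly continuous, which proves necessity.

For sufficiency, rescale $G$ so that $\|G(C)\|=1$ for every $C$. For matrices of norm one, $d(A,B)\le t$ implies $e^{-t}A\preceq B\preceq e^tA$. Thus $G$ is continuous and scale invariant, and $\Psi(H)=G(H^{-1})$ is a positive rule for $n\ge k$.

Given $\epsilon>0$, choose $\delta$ so that $d(C,C')\le\delta$ implies $d(G(C),G(C'))\le\epsilon$. The path $C_s=C^{1/2}(C^{-1/2}C'C^{-1/2})^sC^{1/2}$ satisfies $d(C_s,C_t)=|s-t|\,d(C,C')$. Subdividing it gives

$$d(G(C),G(C'))\le\epsilon+L\,d(C,C'),\qquad L=\epsilon/\delta.$$

Since $d(C,H^{-1})=\log\operatorname{cond}W\le2\log\xi$, we obtain

$$e^{-\epsilon}\,\mathbb E[\xi^{-2L}]\,G(C)\preceq F(C)\preceq e^\epsilon\,\mathbb E[\xi^{2L}]\,G(C).$$

The two expectations do not depend on $C$, and they tend to one as $n\to\infty$ by Lemma C.1. Hence $\limsup_n\sup_Cd(F(C),G(C))\le2\epsilon$ for every $\epsilon>0$. □
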